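# Bootstrap Support and Reliability of Descriptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap distribution of an M-estimator is in general inconsistent when the population descriptor is not unique or the problem is otherwise irregular. We show that its concentration can be trusted nevertheless. The probability that some small cluster receives a share $s$ of the bootstrap descriptors, although a distant parameter is at least as good, is at most $2(1-s)$ plus a remainder. This finite sample bound does not depend on the number of clusters, and it requires neither consistency of the estimator nor a global entropy condition. It holds precisely for $s>1-1/e$, and at this threshold the limiting worst case error probability jumps from $2/e$ to $1$. The reason is a property of Efron's bootstrap which holds for every statistic: support above $1-1/e$ confines the statistic to a short deterministic list. We deduce that the ordinary bootstrap ball, enlarged by a factor independent of the sample size, is an honest confidence region for the entire descriptor set. For non-degenerate Lipschitz losses with $k$ parameters, a factor of order $\sqrt k$ is sufficient and in general necessary. We give applications to Fréchet means on closed manifolds, cube root asymptotics and model comparison.

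## 1 Introduction

A common way to judge an estimate is to recompute it on bootstrap samples and see whether it stays in place. The share of bootstrap estimates which fall into a given set is called the *bootstrap support* of the set. It has served as a measure of confidence since Felsenstein (1985), see also Efron and Tibshirani (1998). The usual justification is that the bootstrap distribution approximates the sampling distribution. For descriptors defined as minimizers of a loss, this approximation fails at ties (Hall and Miller, 2009), at boundaries (Andrews, 2000) and under cube root asymptotics (Abrevaya and Huang, 2005). For Fréchet means, irregular cases cannot be set aside. Means may be smeary (Eltzner and Huckemann, 2019), and on a closed manifold the distributions with several means are dense in total variation (Huckemann and Lytchak, 2026).

Eltzner (2020) found that the inconsistent bootstrap can still carry a valid test. He rejects non-uniqueness of the descriptor if the cluster around the sample descriptor has support above $1-\alpha/2$, with no correction for the unknown number of minima. His size result is asymptotic, for a fixed distribution and small $\alpha$. It assumes finitely many minima of quadratic growth and a strongly consistent estimator, and he considers the last assumption unlikely to be dispensable.

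The factor $2$ is also known from Gaussian models. Gutmann and Maymin (1987) showed that a two-sided comparison with the runner-up suffices to verify the winner among finitely many normal means. Hung and Fithian (2019) extended this to certain exponential families, and Sood (2025) to arbitrary covariance. Terada and Shimodaira (2017) obtain the doubled bootstrap probability as a first order selective p-value for a smooth region. To carry such results over to resampled data one needs a joint normal approximation for all competing parameters, and this limits the size of the parameter space.

One may instead replace the bootstrap by another procedure. Sample splitting covers each minimizer separately in any dimension (Takatsu and Kuchibhotla, 2025; Kim and Ramdas, 2025). Inverting loss comparisons covers the whole descriptor set under empirical process conditions (Chernozhukov et al., 2007; Miyazaki, 2026). These results leave open what can be concluded from the cloud of bootstrap descriptors itself. This is the question we answer here.

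We sketch the results. Let $E$ be the population descriptor set, $\widehat\mu_n$ the sample descriptor and $\pi_n$ the bootstrap support. Suppose first that the parameter space is countable and that loss differences have standardized third moments at most $K$. Nothing else is assumed, so $\widehat\mu_n$ may well be inconsistent. With the supremum taken over all such problems, for a fixed $K\ge 80$, Theorem 4.2 gives

$$
\lim_{n\to\infty}\ \sup\ \mathbb P\big(\pi_n(\{\widehat\mu_n\})\ge s,\ E\ne\{\widehat\mu_n\}\big)=
\begin{cases}2(1-s)&\text{for } 1-1/e<s<1,\\ 1&\text{for } s\le 1-1/e.\end{cases}
$$

For a metric parameter space, let $\widehat r_n$ be the radius of the smallest ball around $\widehat\mu_n$ with support at least $1-\alpha/2$. For $\alpha<2/e$, Theorem 4.6 gives

$$
\mathbb P\big(E\subset\mathcal B_{L\widehat r_n}(\widehat\mu_n)\big)\ge 1-\alpha-C_\alpha\Big(\frac DL+\frac K{\sqrt n}\Big)^{1/30},
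$$

where $D$ measures the local oscillation of the sample loss. The assumptions concern only the centered loss. The population loss may have any shape and any non-empty set of minima. Both upper bounds are cases of our main result, Theorem 3.6.

The proof has two steps. The first applies to an arbitrary statistic. Support above $1-1/e$ means that there are three bootstrap samples which agree on the result and have no observation common to all three. This forces the result to lie near one of a few deterministic points. We find the three samples by the cycle method of Katona (1972), in the form used by Frankl (1976). Related ideas are the complementary pairs of Shah and Samworth (2013), the subsampling stability of Thakurta and Smith (2013) and the list replicability of Chase et al. (2023). In the second step a normal approximation is needed only on the short list, where we conclude by Gaussian isoperimetry.

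The factor $2$, the threshold $1-1/e$ and the order $L\asymp D$ are sharp. We make no such claim for the remainder. Its exponent is not optimized, and the numerical value of $L$ which the proof yields is too large for practical use.

## 2 Bootstrap Support on a Metric Space

Let $Q$ be a measurable space, the *data space*, and $(\mathcal P,d)$ a separable metric space, the *parameter space*. Let $X,X_1,\dots,X_n$ be i.i.d. with law $P$ on $Q$, and let $X_1^*,\dots,X_n^*$ be drawn from the sample with replacement. In this section $T:Q^n\to\mathcal P$ is any measurable map which is symmetric in its arguments.

**Notation 2.1.**

(i) $\mathcal B_r(p)$ is the closed ball of radius $r$ around $p$.

(ii) $\mathbb P^*$ is probability given the sample, while $\mathbb P$ and $\mathbb E$ refer to sample and bootstrap sample jointly.

(iii) $\widehat\mu_n:=T(X_1,\dots,X_n)$ and $\mu_n^*:=T(X_1^*,\dots,X_n^*)$. The *support* of a Borel set $B$ is $\pi_n(B):=\mathbb P^*(\mu_n^*\in B)$.

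(iv) A *weight vector* is a $w\in\mathbb N_0^n$ with sum $n$. We write $T_w(x)$ for the value of $T$ on the sample which contains each $x_i$ exactly $w_i$ times. Thus $\mu_n^*=T_W(X_1,\dots,X_n)$ with a multinomial vector $W$ independent of the sample.

**Definition 2.2.** Let $\mathcal C$ be a non-empty countable family of non-empty Borel subsets of $\mathcal P$, called *clusters*. For $p\in\bigcup\mathcal C$, the *star* $S(p)$ is the union of all clusters $B_3$ for which there are clusters $B_1,B_2$ with $p\in B_1$, $B_1\cap B_2\neq\emptyset$ and $B_2\cap B_3\ne\emptyset$.

If the clusters are disjoint, $S(p)$ is the cluster containing $p$. If they have diameter at most $r$, then $S(p)\subset\mathcal B_{3r}(p)$.

**Lemma 2.3 (Three Bootstrap Samples).** *Let $s\in(1-1/e,1)$ and $g:=s-1+1/e$. For every $n\ge n_0(s)$ there is a random triple of weight vectors $(W^1,W^2,W^3)$ such that every set $\mathcal W$ with $\mathbb P(W\in\mathcal W)\ge s$ satisfies*

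$$
\mathbb P\big(W^1,W^2,W^3\in\mathcal W\ \text{ and }\ W^1_iW^2_iW^3_i=0\text{ for all }i\big)\ge g/2 .
$$

The proof is given in Appendix A.

**Theorem 2.4 (Deterministic List).** *Let $s$, $g$ and $n\ge n_0(s)$ be as in Lemma 2.3. For all $P$, $T$, $\mathcal C$ and $m\in\mathbb N$ there are deterministic points $p_1,\dots,p_m\in\bigcup\mathcal C$ with*

$$
\mathbb P\Big(\exists B\in\mathcal C:\pi_n(B)\ge s,\quad \max_{j\le m}\pi_n(S(p_j))<s\Big)\le\frac{12}{\sqrt{g^3m}} .
$$

*Proof.* Let $A_0\subset Q^n$ be the set of samples $x$ for which some cluster has support at least $s$. Let $B(x)$ be the first such cluster in a fixed enumeration. We claim that for every measurable $A\subset A_0$ there is a $p\in\bigcup\mathcal C$ with

$$
P^n\{x\in A:B(x)\subset S(p)\}\ge g^3P^n(A)^3/256. \tag{1}
$$

We may assume $P^n(A)>0$. Apply Lemma 2.3 to $\{w:T_w(x)\in B(x)\}$ for each $x\in A$. By Fubini's theorem there is a deterministic triple $w^1,w^2,w^3$ whose zero sets cover $\{1,\dots,n\}$ and for which

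$$
A':=\{x\in A:\ T_{w^1}(x),\,T_{w^2}(x),\,T_{w^3}(x)\in B(x)\}
$$

has measure $a\ge gP^n(A)/2$. Split the coordinates into three blocks, $x=(x^1,x^2,x^3)$, so that $w^i$ vanishes on block $i$. Then $T_{w^i}$ does not depend on $x^i$.

Let $A''$ consist of the points of $A'$ whose section in $A'$ along the third block has measure at least $a/4$. Let $A'''$ consist of the points of $A''$ whose section in $A''$ along the second block has measure at least $a/4$. Each step removes measure at most $a/4$. Hence we can fix $(x^2,x^3)$ such that $\{y^1:(y^1,x^2,x^3)\in A'''\}$ has measure at least $a/2$. Put $p:=T_{w^1}(\,\cdot\,,x^2,x^3)$. The set of all $y$ with

$$
y':=(y^1,x^2,x^3)\in A''',\qquad y'':=(y^1,y^2,x^3)\in A'',\qquad y\in A'
$$

has measure at least $a^3/32$. For such $y$ we have $p\in B(y')$. The point $T_{w^2}(y')=T_{w^2}(y'')$ lies in $B(y')\cap B(y'')$, and $T_{w^3}(y'')=T_{w^3}(y)$ lies in $B(y'')\cap B(y)$. Thus $B(y)\subset S(p)$, which proves (1).

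Now obtain $p_j$ by applying (1) to $A_{j-1}$, and put $A_j:=\{x\in A_{j-1}:B(x)\not\subset S(p_j)\}$. The numbers $a_j:=P^n(A_j)$ satisfy $a_j\le a_{j-1}(1-g^3a_{j-1}^2/256)$. As long as they are positive, this gives $a_j^{-2}\ge a_{j-1}^{-2}+g^3/128$. Therefore $a_m\le 12(g^3m)^{-1/2}$, and the event in the theorem is contained in $A_m$. ∎

The theorem already yields inference after an arbitrary selection rule.

**Corollary 2.5.** *Let $\mathcal P$ be countable, and let $U_t$, $t\in\mathcal P$, be events of probability at most $u\in(0,1]$. For $s$, $g$, $n$ as above,*

$$
\mathbb P\big(\exists t:\ \pi_n(\{t\})\ge s\text{ and }U_t\text{ occurs}\big)\le(12g^{-3/2}+2)\,u^{1/3}.
$$

*Proof.* Take the singletons as clusters and $m=\lceil u^{-2/3}\rceil$. At most one point has support $s$ or more, so the probability is at most $12(g^3m)^{-1/2}+mu$. ∎

For M-estimators, the cube root can be replaced by a factor $2$, as we show next.

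## 3 Bootstrap Support of M-Estimators

### 3.1 Preliminaries

Let $\rho:\mathcal P\times Q\to\mathbb R$ be a loss with $\mathbb E[\rho(t,X)^2]<\infty$ for all $t$. Define the Fréchet functions

$$
F(t):=\mathbb E[\rho(t,X)],\qquad F_n(t):=\frac1n\sum_{i=1}^n\rho(t,X_i),\qquad F_n^*(t):=\frac1n\sum_{i=1}^n\rho(t,X_i^*),
$$

and let $E$ be the set of minimizers of $F$. From now on, $T$ maps each sample to a minimizer of its Fréchet function. The *bootstrap M-variance* of a set $S$ is $V_n^*(S):=\inf_SF_n^*$. Here and below, suprema and infima over parameters are assumed measurable. We write

$$
\bar\rho(t,x):=\rho(t,x)-F(t),\qquad\sigma(c,t)^2:=\operatorname{Var}[\rho(t,X)-\rho(c,X)].
$$

Fix a family of clusters $\mathcal C$ and a number $\eta>0$. The first assumption expresses that it would be an error to single out any cluster of $\mathcal C$.

**Assumption 3.1 (Rivals).** For each $p\in\bigcup\mathcal C$ there are an *anchor* $c_p\in\mathcal P$ and a *rival* $\theta_p\in\mathcal P$ with $F(\theta_p)\le F(c_p)$ and $\sigma_p:=\sigma(c_p,\theta_p)>0$.

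**Assumption 3.2 (Local M-Variance Expansion).** For each $p\in\bigcup\mathcal C$,

$$
\mathbb E\Big[\min\Big\{1,\ \frac{\sqrt n}{\sigma_p}\big(F_n^*(c_p)-V_n^*(S(p))\big)_+\Big\}\Big]\le\eta .
$$

This says that little is gained by optimizing over a star instead of evaluating at its anchor. It is the bootstrap counterpart of the expansion behind the central limit theorems for the M-variance of Dubey and Müller (2019) and Eltzner (2020). It concerns one deterministic set at a time. For singleton clusters it always holds with $c_p=p$.

**Assumption 3.3 (Third Moments).** For all $p,q\in\bigcup\mathcal C$ and $t\in\{c_q,\theta_q\}$,

$$
\mathbb E\big[|\bar\rho(t,X)-\bar\rho(c_p,X)|^3\big]\le\eta\sqrt n\,\max\{\sigma(c_p,t),\sigma_p\}^3 .
$$

This involves one pair of parameters at a time, and no envelope function is required.

### 3.2 A Gaussian Inequality

Let $\gamma$ be the standard normal measure on a Euclidean space and $\Phi$ the standard normal distribution function.

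**Lemma 3.4.** *Let $y>0$, and let $U_1,\dots,U_l$ be Borel sets at mutual distance at least $2y$ with $\gamma(U_i)\le\Phi(-y)$. Then $\sum_i\gamma(U_i)\le2\Phi(-y)$.*

*Proof.* Omit null sets and write $\gamma(U_i)=\Phi(a_i)$ with $a_i\le-y$. By the Gaussian isoperimetric inequality (Borell, 1975), the open $y$-neighborhood of $U_i$ has measure at least $\Phi(a_i+y)$. These neighborhoods are disjoint. Since $\Phi$ is log-concave, $\Phi(a)/\Phi(a+y)$ is non-decreasing in $a$. Hence $\Phi(a_i)\le2\Phi(-y)\Phi(a_i+y)$, and we sum over $i$. ∎

For $\delta=0$, the bound $2\Phi(-y)$ for the event in the next proposition is essentially the result of Sood (2025). We need a version which tolerates errors, since two anchors may be closer to each other than the size of their clusters.

**Proposition 3.5.** *Let $I$ be finite and $Y_t(x):=f_t+\langle v_t,x\rangle$ for $t\in I$. For $j\le m$ let $c_j,\theta_j\in I$ satisfy $f_{\theta_j}\le f_{c_j}$ and $\sigma_j:=|v_{\theta_j}-v_{c_j}|>0$. Let $y>\varepsilon>0$ and $\delta,M>0$ satisfy*

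$$
2\delta+(y+2M)\,m\delta/\varepsilon\le\varepsilon. \tag{2}
$$

*Then the sets $A_j:=\{x:\ Y_t(x)-Y_{c_j}(x)\ge y|v_t-v_{c_j}|-\delta\sigma_j\text{ for all }t\in I\}$ satisfy*

$$
\gamma\Big(\bigcup_{j\le m}A_j\Big)\le2\Phi(\varepsilon-y)+m^2e^{-M^2/2}.
$$

*Proof.* Put $u_j:=v_{c_j}$, $\tau:=\delta/\varepsilon$ and

$$
H:=\{x:\ |\langle u_j-u_l,x\rangle|\le M|u_j-u_l|\text{ for all }j,l\}.
$$

Then $\gamma(H^c)\le m^2e^{-M^2/2}$. Discard all $j$ with $A_j\cap H=\emptyset$. Join two remaining indices by an edge if $|u_j-u_l|\le\tau\max\{\sigma_j,\sigma_l\}$. For each connected component $\Gamma$ put $U_\Gamma:=\bigcup_{l\in\Gamma}A_l\cap H$. We verify the hypotheses of Lemma 3.4 for these sets, with $y-\varepsilon$ in place of $y$.

Let $j,l$ lie in different components, $x\in A_j$ and $x'\in A_l$. Adding the two inequalities which compare $c_j$ and $c_l$ gives

$$
\langle u_l-u_j,x-x'\rangle\ge2y|u_l-u_j|-\delta(\sigma_j+\sigma_l)\ge2(y-\varepsilon)|u_l-u_j| .
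$$

Since $u_l\neq u_j$, we get $|x-x'|\ge2(y-\varepsilon)$.

Next, choose $j\in\Gamma$ with maximal $\sigma_j$ and let $l\in\Gamma$. Then $|u_l-u_j|\le m\tau\sigma_j$. Evaluating $Y_{c_l}-Y_{c_j}$ at a point of $A_j\cap H$ shows

$$
f_{c_l}-f_{\theta_j}\ge f_{c_l}-f_{c_j}\ge-(\delta+Mm\tau)\sigma_j .
$$

For $x\in A_l\cap H$ it follows that

$$
\begin{aligned}
\langle v_{\theta_j}-u_j,x\rangle&=\big(Y_{\theta_j}(x)-Y_{c_l}(x)\big)+(f_{c_l}-f_{\theta_j})+\langle u_l-u_j,x\rangle\\
&\ge\big(y(1-m\tau)-2\delta-2Mm\tau\big)\sigma_j\ \ge\ (y-\varepsilon)\sigma_j .
\end{aligned}
$$

Thus $U_\Gamma$ lies in a half-space of measure $\Phi(\varepsilon-y)$. ∎

### 3.3 The Size Bound

**Theorem 3.6 (Size Bound for Bootstrap Support).** *For every $\alpha\in(0,2/e)$ there is a constant $C_\alpha$, depending on $\alpha$ alone, such that under Assumptions 3.1, 3.2 and 3.3*

$$
\mathbb P\big(\exists B\in\mathcal C:\ \pi_n(B)\ge1-\alpha/2\big)\le\alpha+C_\alpha\,\eta^{1/30}.
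$$

The proof combines Theorem 2.4 with Proposition 3.5 and is given in Appendix B.

## 4 Hypothesis Test and Confidence Region

### 4.1 Countable Parameter Spaces

On a countable parameter space, Eltzner's test takes the following form. We enlarge its null hypothesis, so that a rejection also counts as an error if the descriptor is unique but different from $\widehat\mu_n$.

**Hypothesis Test 4.1.**

*Null hypothesis and alternative:* $H_0:E\ne\{\widehat\mu_n\}$, $\ H_1:E=\{\widehat\mu_n\}$.

*Test statistic:* $2\big(1-\pi_n(\{\widehat\mu_n\})\big)$.

*Rejection region:* Reject if the statistic is at most $\alpha$.

For $K\ge1$ consider all problems $(Q,P,\mathcal P,\rho,T)$ with countable $\mathcal P$ in which, for all $c\ne t$,

$$
\sigma(c,t)>0\qquad\text{and}\qquad\mathbb E\big[|\bar\rho(t,X)-\bar\rho(c,X)|^3\big]\le K\sigma(c,t)^3 .
$$

Let $\zeta_n(\alpha,K)$ be the supremum, over these problems, of the probability that Test 4.1 rejects while $H_0$ is true.

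**Theorem 4.2 (Worst Case Test Size).** *For $\alpha\in(0,2/e)$ and all $n,K$,*

$$
\zeta_n(\alpha,K)\le\alpha+C_\alpha(K/\sqrt n)^{1/30}.
$$

*For fixed $K\ge80$,*

$$
\lim_{n\to\infty}\zeta_n(\alpha,K)=\begin{cases}\alpha&\text{for }0<\alpha<2/e,\\1&\text{for }\alpha\ge2/e.\end{cases}
$$

*Proof.* Take as clusters all singletons $\{p\}\ne E$. For each of them there is a $\theta_p\ne p$ with $F(\theta_p)\le F(p)$. Theorem 3.6 applies with $c_p=p$ and $\eta=K/\sqrt n$, which gives the upper bound.

To see that $\alpha$ is attained, let $\mathcal P=\{-1,1\}$, $\rho(t,x)=tx$ and $X\sim N(0,1)$. Then $E=\mathcal P$, and the bootstrap central limit theorem gives $\pi_n(\{\widehat\mu_n\})=\Phi(\sqrt n|\bar X_n|)+o_P(1)$. The rejection probability tends to $\alpha$.

For $\alpha\ge2/e$, put $M_l:=2^{l^2}$ and $\mathcal P:=\{0\}\cup\{(l,i):l\ge1,\ 1\le i\le M_l^3\}$. Let $X=(J,(\epsilon_t)_{t\in\mathcal P})$, where the $\epsilon_t$ are independent uniform signs, independent of $J$, and $\mathbb P(J=(l,i))=1/(l(l+1)M_l^3)$. Define

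$$
\rho(0,X):=\epsilon_0-2,\qquad\rho((l,i),X):=\epsilon_{(l,i)}-M_l\mathbf 1\{J=(l,i)\}.
$$

Then $E=\{0\}$. Each $\bar\rho(t,X)$ has $L^3$ norm at most $3$, and $\sigma(c,t)^2\ge2$ for $c\neq t$, so $K=80$ is admissible. Sample minimizers exist because $F_n$ takes finitely many values.

Call the first coordinate of $J$ its level. It is at least $l$ with probability $1/l$. The probability that two observations share a level of at least $n^{3/4}$ is at most $n^2\sum_{l\ge n^{3/4}}l^{-4}\to0$. So with probability tending to one, the highest observed level $\Lambda$ is at least $n^{3/4}$ and belongs to a single observation, with label $J^+$. For any resample containing this observation, including the sample itself,

$$
F_n^*(J^+)\le1-M_\Lambda/n,\qquad F_n^*(t)\ge-3-M_{\Lambda-1}\quad(t\ne J^+).
$$

As $M_\Lambda=2^{2\Lambda-1}M_{\Lambda-1}$, the minimizer is $J^+$ for large $n$. Hence $\widehat\mu_n=J^+\ne0$ and $\pi_n(\{J^+\})\ge1-(1-1/n)^n>1-1/e$, so the test rejects. ∎

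**Remark 4.3.** It is essential that Efron's bootstrap leaves observations out. Under the Dirichlet weights of the Bayesian bootstrap, the observation with label $J^+$ has weight at least $n^{-2}$ with probability tending to one. The support of the wrong parameter $J^+$ then tends to one, and the test fails at every level.

### 4.2 General Parameter Spaces

Fix $\alpha\in(0,2/e)$. Define the *bootstrap radius* and the *local modulus* by

$$
\widehat r_n:=\min\{r\ge0:\ \pi_n(\mathcal B_r(\widehat\mu_n))\ge1-\alpha/2\},
$$

$$
\omega(r):=\sup_{c\in\mathcal P}\ \sup_{l\ge1}\ \mathbb E\Big[\sup_{t\in\mathcal B_r(c)}\Big|\frac1{\sqrt l}\sum_{i=1}^l\big(\bar\rho(t,X_i)-\bar\rho(c,X_i)\big)\Big|\Big].
$$

**Lemma 4.4.** *For all $c$, $r$ and $n$,*

$$
\mathbb E\Big[\sup_{t\in\mathcal B_r(c)}\sqrt n\,\big|(F_n^*-F)(t)-(F_n^*-F)(c)\big|\Big]\le3\omega(r).
$$

*Proof.* Write $n(F_n^*-F)(t)=\sum_{j\ge1}\sum_{i:W_i\ge j}\bar\rho(t,X_i)$. Given $W$, the $j$-th inner sum has i.i.d. terms, and their expected number is at most $n/j!$. By Jensen's inequality the left hand side is at most $\omega(r)\sum_{j\ge1}(j!)^{-1/2}\le3\omega(r)$. ∎

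**Assumption 4.5 (Regular Noise).** $E\ne\emptyset$, and there are $D,K>0$ and $r_0\ge0$ such that for all $r>0$ and $c,t\in\mathcal P$

(i) $\omega(r)\le Dr$,

(ii) $\sigma(c,t)\ge d(c,t)$,

(iii) $\mathbb E[|\bar\rho(t,X)-\bar\rho(c,X)|^3]\le K\max\{d(c,t),r_0\}^3$.

The constant in (ii) is a normalization, because $\rho$ may be multiplied by a positive number. Suppose that $\mathcal P\subset\mathbb R^k$ and $|\rho(t,x)-\rho(c,x)|\le\dot\rho(x)|t-c|$. Then the bracketing bounds of van der Vaart and Wellner (1996, Theorems 2.7.11 and 2.14.2) give (i) with $D=C\sqrt k\,\mathbb E[\dot\rho(X)^2]^{1/2}$ for a universal $C$. Condition (iii) holds with $r_0=0$ and $K=8\,\mathbb E[\dot\rho(X)^3]$. A positive $r_0$ serves to include discontinuous losses.

**Theorem 4.6 (Honest Bootstrap Ball).** *There is a constant $C_\alpha'$, depending on $\alpha$ alone, such that under Assumption 4.5, for all $n$ and all $L\ge100$,*

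$$
\mathbb P\Big(E\subset\mathcal B_{\max\{L\widehat r_n,\,r_0\}}(\widehat\mu_n)\Big)\ge1-\alpha-C_\alpha'\Big(\frac DL+\frac K{\sqrt n}\Big)^{1/30}.
$$

*Proof.* Assume first that $E$ is bounded. The function $R(p):=\sup_{\theta\in E}d(p,\theta)$ is $1$-Lipschitz. Take as clusters the balls $\mathcal B_{2R(c)/L}(c)$, where $c$ runs through the points of a countable dense set with $R(c)>r_0$. If coverage fails, then $R(\widehat\mu_n)>\max\{L\widehat r_n,r_0\}$. A cluster with center close enough to $\widehat\mu_n$ then contains $\mathcal B_{\widehat r_n}(\widehat\mu_n)$ and has support at least $1-\alpha/2$. It remains to check the assumptions of Theorem 3.6.

If $x$ lies in the cluster with center $c$, then $R(x)\ge(1-2/L)R(c)$. So this cluster has diameter at most $hR(x)$, where $h:=4/(L-2)$. Following a chain of three clusters and using $(1+h)^3-1\le13/L$, we obtain for $p\in\bigcup\mathcal C$

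$$
S(p)\subset\mathcal B_r(p),\qquad r:=13R(p)/L,\qquad R(p)>0.98\,r_0 .
$$

Choose $c_p\in\mathcal B_r(p)$ with $F(c_p)\le\inf_{\mathcal B_r(p)}F+Dr/\sqrt n$. Since $R(c_p)\ge0.87R(p)$, there is a $\theta_p\in E$ with $d(c_p,\theta_p)\ge R(p)/2$. By (ii), Assumption 3.1 holds with $\sigma_p\ge R(p)/2$. Lemma 4.4 gives

$$
\sqrt n\,\mathbb E\big[(F_n^*(c_p)-V_n^*(S(p)))_+\big]\le Dr+6\omega(r)\le182\,\sigma_pD/L .
$$

Finally $r_0\le2.05\,\sigma_p$, so the third moment in Assumption 3.3 is at most $9K\max\{\sigma(c_p,t),\sigma_p\}^3$. Theorem 3.6 applies with $\eta=182D/L+9K/\sqrt n$.

For unbounded $E$, the same proof applies to each bounded subset of $E$. We let these subsets increase to $E$. ∎

Thus $L$ can be taken as a fixed multiple of $D$, and then $n$ only has to be large compared to $K^2$. The order of $L$ cannot be lowered.

**Proposition 4.7 (Necessity of the Enlargement).** *For all $k\ge3$ and $L\ge1$ there is a problem with $\mathcal P\subset\mathbb R^{k+1}$ which satisfies Assumption 4.5 with $D=\sqrt{k+1}$, $K=2$ and $r_0=0$, and in which for every $n$*

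$$
\mathbb P\big(E\subset\mathcal B_{L\widehat r_n}(\widehat\mu_n)\big)\le\Big(1+\frac2\alpha\Big)\frac{9L^2}{k-2}.
$$

*Proof.* Let $\mathcal P:=\{0\}\cup\{(1,u):u\in\mathbb R^k,\ |u|\le1/(3L)\}$, let $X$ be standard normal in $\mathbb R^{k+1}$ and $\rho(t,x):=\langle t,x\rangle$. The assumption holds as stated, and $0\in E$.

The sample mean and, given $W$, the bootstrap mean are multiples of standard normal vectors $(Z_0,Z')\in\mathbb R\times\mathbb R^k$. The minimizer can be $0$ only if $Z_0\ge|Z'|/(3L)$. By Markov's inequality this has probability at most $q:=9L^2/(k-2)$. Outside an event of probability $q+2q/\alpha$, we therefore have $\widehat\mu_n\ne0$ and $\pi_n(\{0\})\le\alpha/2$. Then $L\widehat r_n\le2/3<|\widehat\mu_n|$. ∎

The radius adapts to the growth of $F$, which need not be known.

**Proposition 4.8 (Rate of the Radius).** *Let $\omega(r)\le Dr$ for all $r$, and let $F(t)-F(\mu)\ge\lambda\,d(t,\mu)^\kappa$ for all $t$, where $\lambda>0$ and $\kappa>1$. Then $\widehat r_n=\mathcal O_P(n^{-1/(2(\kappa-1))})$.*

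*Proof.* We use the standard peeling argument. If $2^ju<d(\mu_n^*,\mu)\le2^{j+1}u$, then $|(F_n^*-F)(\mu_n^*)-(F_n^*-F)(\mu)|\ge\lambda(2^ju)^\kappa$. By Lemma 4.4,

$$
\mathbb P(d(\mu_n^*,\mu)>u)\le q:=\sum_{j\ge0}\frac{3D\,2^{j+1}u}{\sqrt n\,\lambda(2^ju)^\kappa}=\frac{C_\kappa D}{\lambda\sqrt n\,u^{\kappa-1}},
$$

and the same bound holds for $\widehat\mu_n$. If $\widehat r_n>2u$, then $d(\widehat\mu_n,\mu)>u$ or $\mathbb P^*(d(\mu_n^*,\mu)>u)>\alpha/2$. Hence $\mathbb P(\widehat r_n>2u)\le(1+2/\alpha)q$. ∎

By Theorem 4.6, rejecting $\operatorname{diam}E\ge\Delta$ when $2\max\{L\widehat r_n,r_0\}<\Delta$ gives a test whose size bound is uniform in the distribution and in $\Delta$. With $r_0=0$ and $\Delta=1/\log n$, it is consistent against every alternative in Proposition 4.8, including smeary ones. For a fixed distribution much less than Assumption 4.5 is needed. In particular, consistency of the estimator can be dropped.

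**Corollary 4.9.** *Let $\omega(r)\to0$ as $r\to0$, and let $\sup_t\mathbb E[|\bar\rho(t,X)|^3]<\infty$. Suppose that $E$ contains two points with $\sigma(\mu^1,\mu^2)>0$. Then $\limsup_n\mathbb P(\widehat r_n\le r_n)\le\alpha$ for every positive sequence $r_n\to0$.*

*Proof.* Take as clusters the balls of radius $2r_n$ around a countable dense set, so that $S(p)\subset\mathcal B_{12r_n}(p)$. Let $c_p$ minimize $F$ on this ball up to $1/n$. One of $\mu^1,\mu^2$ is a rival with $\sigma_p\ge\sigma(\mu^1,\mu^2)/2$. By Lemma 4.4, Theorem 3.6 applies with $\eta=\mathcal O(\omega(12r_n)+n^{-1/2})$. ∎

## 5 Applications

### 5.1 Fréchet Means on Closed Manifolds

Let $Q=\mathcal P=\mathcal M$ be a closed connected Riemannian manifold of dimension $k\ge1$, and let $\rho(t,x)=d(t,x)^2$.

**Corollary 5.1.** *Let $b<\infty$, $\alpha\in(0,2/e)$ and $\alpha'>\alpha$. There are $L$ and $n_1$, depending only on $\mathcal M,b,\alpha,\alpha'$, such that*

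$$
\mathbb P\big(E\subset\mathcal B_{L\widehat r_n}(\widehat\mu_n)\big)\ge1-\alpha'
$$

*for all $n\ge n_1$ and all distributions with volume density at most $b$.*

The proof is given in Appendix C. The same $L$ and $n_1$ serve for regular means, smeary means, continua of means and all transitions between them. At a unique mean with growth of order $\kappa$, the rate in Proposition 4.8 is that of the smeary central limit theorem of Eltzner and Huckemann (2019).

### 5.2 Cube Root Asymptotics

Consider the modal interval, with $\mathcal P=[-1,1]$ and $\rho(t,x)=-\mathbf 1\{|x-t|\le1\}$. Let $X$ have a density bounded away from $0$ and $\infty$ on $[-2,2]$. Then $\sigma(c,t)^2\asymp|c-t|$, so Assumption 4.5 (ii) holds if $d(c,t)$ is a small multiple of $|c-t|^{1/2}$. The loss differences over a ball of radius $r$ form a VC class with an envelope of $L^2$ norm $\mathcal O(r)$. This gives (i) by van der Vaart and Wellner (1996, Theorem 2.14.1). As the loss is bounded, (iii) holds with $r_0=n^{-1/4}$ and $K=\mathcal O(n^{1/4})$.

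Hence the enlarged bootstrap interval is honest. At a unique quadratic minimum, Proposition 4.8 applies with $\kappa=4$ and shows that its Euclidean length is $\mathcal O_P(n^{-1/3})$.

### 5.3 Comparison of Models

Let $\mathcal P$ be the disjoint union of countably many Borel sets $\mathcal P_i$, the models, and let $\mu^i$ minimize $F$ on $\mathcal P_i$. Suppose that for all $i\ne j$

$$
\sigma(\mu^i,\mu^j)\ge1,\qquad\mathbb E\big[|\bar\rho(\mu^i,X)|^3\big]\le b,\qquad\sqrt n\,\mathbb E\big[F_n^*(\mu^i)-V_n^*(\mathcal P_i)\big]\le\eta_0 .
$$

Take as clusters all models which are not the unique best one, with the $\mu^i$ as anchors and rivals. By Theorem 3.6, the probability that one of them has support at least $1-\alpha/2$ is at most $\alpha+C_\alpha(\eta_0+8b/\sqrt n)^{1/30}$. So M-variance asymptotics for one model at a time justify a comparison of arbitrarily many. The first condition excludes models with a common best fit. The result also makes no statement about the support of a feature shared by many models, such as a split in a phylogenetic tree.

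## A Proof of Lemma 2.3

Let $w_0\le\dots\le w_{n-1}$ be the ordered entries of $W$, indexed by $\mathbb Z_n$, and let $N$ be the number of zeros. Let $\varphi:\{1,\dots,n\}\to\mathbb Z_n$ be an independent uniform bijection. For $t\in\mathbb Z_n$ put $W(t)_i:=w_{\varphi(i)-t}$. By exchangeability, each $W(t)$ has the law of $W$. Its zero set corresponds under $\varphi$ to the arc $\{t,\dots,t+N-1\}$.

On the event $G:=\{n/3\le N\le n/2\}$, draw $t_0\in\mathbb Z_n$ and $u\in\{1,\dots,N\}$ independently and uniformly, and put

$$
t_1:=t_0+u,\qquad t_2:=t_0+u+N,\qquad t_3:=t_0+\min\{u+2N,n\},\qquad W^i:=W(t_i).
$$

Off $G$, define the triple arbitrarily. The three cyclic gaps between $t_1,t_2,t_3$ are at most $N$. So the zero sets of $W^1,W^2,W^3$ cover all indices.

Given $\mathcal W$, call $t$ bad if $W(t)\notin\mathcal W$. The number $N'$ of bad positions satisfies $\mathbb E[N']\le(1-s)n$. Suppose that $t_0$ is not bad. Then a bad position is $t_0+l$ with $1\le l<n$, and it can equal one of $t_1,t_2,t_3$ only if $u\equiv l\pmod N$. So it excludes at most one value of $u$. On $G$, the conditional probability given $W$ and $\varphi$ that none of $t_1,t_2,t_3$ is bad is therefore at least

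$$
\frac{n-N'}n\cdot\frac{(N-N')_+}N\ge\frac{N-N'}n,
$$

where we used that $N'<N\le n/2$ implies $n-N'\ge N$. Consequently, the probability in the lemma is at least

$$
(1-1/n)^n-(1-s)-\mathbb P(G^c).
$$

The events $\{W_i=0\}$ are negatively correlated, so $\operatorname{Var}[N]\le n$. Since $\mathbb E[N]/n\to1/e\in(1/3,1/2)$, we have $\mathbb P(G^c)\to0$. The lower bound does not depend on $\mathcal W$ and tends to $g$. ∎

## B Proof of Theorem 3.6

Throughout, $C$ denotes constants which depend on $\alpha$ only. Put

$$
\varepsilon:=\eta^{1/30},\qquad m:=\lceil\varepsilon^{-2}\rceil,\qquad\delta:=\varepsilon^5,\qquad z:=\Phi^{-1}(1-\alpha/2-2\varepsilon).
$$

By enlarging $C_\alpha$ we may assume that $\varepsilon$ is small in terms of $\alpha$. Then $1/C\le z\le C$. Assumption 3.3 with $t=\theta_p$ gives $\eta\sqrt n\ge1$, so we may also assume $n\ge n_0(1-\alpha/2)$.

**Step 1: Reduction to a list.** Let $p_1,\dots,p_m$ be given by Theorem 2.4 with $s=1-\alpha/2$. Write $S_j,c_j,\theta_j,\sigma_j$ for the quantities belonging to $p_j$. Up to an error $C\varepsilon$, it suffices to bound the probability that $\pi_n(S_j)\ge1-\alpha/2$ for some $j$.

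Let $I:=\{c_1,\theta_1,\dots,c_m,\theta_m\}$. For $j\le m$ and $t\in I$ define

$$
a_{jt}:=\max\{\sigma(c_j,t),\sigma_j\},\qquad h_{jt}:=\frac{\bar\rho(t,\cdot)-\bar\rho(c_j,\cdot)}{a_{jt}},\qquad N_{jt}:=\frac{\sqrt n\,(F_n(t)-F_n(c_j))}{a_{jt}} .
$$

There are $\nu\le8\varepsilon^{-4}$ such pairs. Each $h_{jt}(X)$ is centered, has standard deviation $b_{jt}=\sigma(c_j,t)/a_{jt}\le1$, and has third absolute moment at most $\eta\sqrt n$.

**Step 2: A good event.** Let $P_n$ and $P_n^*$ be the empirical measures of the sample and the bootstrap sample. Put $\widehat b_{jt}^{\,2}:=P_nh_{jt}^2-(P_nh_{jt})^2$ and $\Delta_j:=\sqrt n(F_n^*(c_j)-V_n^*(S_j))$. Let $G$ be the event that for all $j,t$

$$
|\widehat b_{jt}-b_{jt}|\le\delta,\qquad P_n|h_{jt}-P_nh_{jt}|^3\le\varepsilon\delta^3\sqrt n,\qquad\mathbb P^*(\Delta_j>\delta\sigma_j)\le\varepsilon. \tag{3}
$$

Fix a pair and drop the indices. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i\xi_i|^{3/2}\le2\sum_i\mathbb E|\xi_i|^{3/2}$ for independent centered $\xi_i$. Together with Markov's inequality it gives

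$$
\mathbb P\big(|P_nh^2-b^2|>\delta^2/2\big)\le C\eta\delta^{-3}.
$$

Moreover, $\mathbb P((P_nh)^2>\delta^2/2)\le2/(n\delta^2)\le2\eta^2\delta^{-2}$. Since $|\widehat b-b|^2\le|\widehat b^{\,2}-b^2|$, the first condition in (3) fails with probability at most $C\eta\delta^{-3}$. By Markov's inequality, the second fails with probability at most $8\eta/(\varepsilon\delta^3)$. By Assumption 3.2, the third fails with probability at most $\eta/(\varepsilon\delta)$. Hence

$$
\mathbb P(G^c)\le C\nu\eta/(\varepsilon\delta^3)\le C\varepsilon^{10}.
$$

**Step 3: Support implies a margin.** Suppose that $G$ holds and $\pi_n(S_j)\ge1-\alpha/2$. We claim that

$$
N_{jt}\ge z\,b_{jt}-(2z+3)\delta\qquad\text{for all }t\in I. \tag{4}
$$

Fix $t$ and put $Z^*:=\sqrt n(P_n^*-P_n)h$. If $\mu_n^*\in S_j$, then $F_n^*(t)\ge F_n^*(\mu_n^*)\ge V_n^*(S_j)$. If also $\Delta_j\le\delta\sigma_j$, this yields $N+Z^*\ge-\delta$. Therefore

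$$
\mathbb P^*(Z^*\ge-N-\delta)\ge1-\alpha/2-\varepsilon .
$$

If $\widehat b\ge\delta$, then by (3) and the Berry–Esseen theorem the conditional distribution function of $Z^*/\widehat b$ is uniformly within $\varepsilon$ of $\Phi$. So $\Phi((N+\delta)/\widehat b)\ge\Phi(z)$, which gives $N\ge z\widehat b-\delta\ge zb-(z+1)\delta$.

If $\widehat b<\delta$, then $\mathbb P^*(Z^*\ge2\delta)\le1/4$ by Chebyshev's inequality. So $N>-3\delta$, while $b\le2\delta$. In both cases (4) holds.

**Step 4: Normal approximation on the list.** We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^\nu$ and $\beta:=\nu\delta^{-3}\sum_i\mathbb E|\xi_i|^3$. Then, on an extension of the probability space, there is a centered normal vector $Z$ with the covariance of $\sum_i\xi_i$ such that, for a universal $C_0$,

$$
\mathbb P\Big(\Big|\sum_i\xi_i-Z\Big|>3\delta\Big)\le C_0\,\beta\,\big(1+|\log\beta|/\nu\big).
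$$

For $\xi_i:=n^{-1/2}(h_{jt}(X_i))_{j,t}$ we have $\beta\le\nu^{5/2}\eta\delta^{-3}\le C\varepsilon^5$. So the coupling fails with probability at most $C\varepsilon$.

Put $f_t:=\sqrt nF(t)$ and choose vectors $v_t\in\mathbb R^I$ with $\langle v_t,v_{t'}\rangle=\operatorname{Cov}[\rho(t,X),\rho(t',X)]$. Then $|v_t-v_{c_j}|=\sigma(c_j,t)$, and $Z$ has the law of $(\langle v_t-v_{c_j},x\rangle/a_{jt})_{j,t}$ under $\gamma$. Let $\delta':=(2z+6)\delta$. If the coupling succeeds, (4) implies for all $t\in I$

$$
f_t-f_{c_j}+a_{jt}Z_{jt}\ \ge\ z\,\sigma(c_j,t)-\delta'a_{jt}\ \ge\ (z-\delta')\,\sigma(c_j,t)-\delta'\sigma_j .
$$

The probability that the outer inequality holds for some $j$ and all $t$ is $\gamma(\bigcup_jA_j)$, with the sets of Proposition 3.5 for $y=z-\delta'$ and with $\delta'$ in place of $\delta$. Take $M:=\varepsilon^{-1/2}$. The left hand side of (2) is at most $C\varepsilon^{3/2}$, so (2) holds for small $\varepsilon$. We obtain

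$$
\gamma\Big(\bigcup_jA_j\Big)\le2\Phi(\varepsilon+\delta'-z)+m^2e^{-1/(2\varepsilon)}\le\alpha+C\varepsilon .
$$

Adding the errors from the list, from $G^c$ and from the coupling proves the theorem. ∎

## C Proof of Corollary 5.1

The loss is Lipschitz in $t$ with constant $2\operatorname{diam}\mathcal M$. By volume comparison, for $\varepsilon\le1$ every ball of radius $r$ is covered by $(C/\varepsilon)^k$ balls of radius $\varepsilon r$. As explained after Assumption 4.5, conditions (i) and (iii) follow with $r_0=0$ and constants depending on $\mathcal M$ only. It remains to show $\sigma(c,t)\ge\lambda\,d(c,t)$ for some $\lambda=\lambda(\mathcal M,b)>0$. Theorem 4.6 then applies to $\rho/\lambda$.

Suppose there is no such $\lambda$. Then there are laws $P_j$ with density at most $b$ and points $c_j\ne t_j$ for which

$$
h_j:=\frac{d(t_j,\cdot)^2-d(c_j,\cdot)^2}{d(c_j,t_j)}
$$

has $P_j$-variance tending to zero. Pass to a subsequence with $c_j\to c$, $t_j\to t$ and $P_jh_j\to a$. If $c=t$, assume also that the initial unit directions of minimizing geodesics from $c_j$ to $t_j$ converge to some $v$. Cut loci are closed null sets, and $d(\cdot,x)^2$ is smooth off the cut locus of $x$. So $h_j$ converges almost everywhere to

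$$
h(x)=\frac{d(t,x)^2-d(c,x)^2}{d(c,t)}\quad\text{if }c\ne t,\qquad h(x)=-2\langle v,\log_cx\rangle\quad\text{if }c=t .
$$

In both cases $\{h=a\}$ is a null set. In the first case, $h$ has the non-zero gradient $2(\log_xc-\log_xt)/d(c,t)$ off the cut loci of $c$ and $t$. In the second, the set lies, up to the cut locus of $c$, in the image of an affine hyperplane under $\exp_c$.

On the other hand, Chebyshev's inequality and Fatou's lemma give, for every $\varepsilon>0$,

$$
1=\lim_jP_j(|h_j-a|\le\varepsilon)\le b\limsup_j\operatorname{vol}(|h_j-a|\le\varepsilon)\le b\operatorname{vol}(|h-a|\le\varepsilon).
$$

Letting $\varepsilon\to0$ yields a contradiction. ∎
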